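# Bounding Clusters of Minimal Infeasible Constraint Sets in Linear and Convex Integer Programs

Claude

*Autonomous unpublished manuscript*

**The minimal infeasible constraint sets (*IIS*s) of a model fall into clusters, each of which needs its own repair. We ask how many clusters a model with $n$ variables can have, and how large their *IIS*s can be simultaneously. The constraints are assumed to be convex and individually satisfiable. With binary and continuous variables there are at most $n/\log_2(4/3)\approx2.41n$ clusters, and some models whose constraints are polytopes come within $O(\log n)$ of this number. With general integer variables, where one *IIS* can have $2^n$ members, there are $O(n\log\log n)$ clusters, and the cardinalities of *IIS*s taken one from each cluster have product at most $(\log n)^{O(n)}$. The cluster bound and the logarithm of the product bound are optimal up to a factor $O(\log\log n)$, a gap which we leave open. The main tool is a filter which discards most of a family of polytopes while controlling the volume of their intersection.**

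Chinneck and Dravnieks [7] grouped the irreducibly inconsistent systems (*IIS*s) of a linear program into *clusters* of overlapping sets, and proposed showing the modeller one *IIS* from each cluster. The length of such a report depends on the number of clusters and on the sizes of the chosen sets.

The size of a single *IIS* is well understood. It is at most $n+1$ with $n$ continuous variables, $2^n$ with $n$ integer variables (Doignon [9]), and $2^p(q+1)$ with $p$ integer and $q$ continuous variables (Hoffman [11]). This article asks the corresponding question for the whole report: how much unrelated infeasibility can $n$ variables hold? We know of no earlier treatment of this question, though several lines of work bear on it.

Ryan [20] and Amaldi, Pfetsch and Trotter [2] study the hypergraph formed by the *IIS*s of a linear program. Clusters are its connected components. Guieu and Chinneck [10] extend *IIS* isolation to integer programs.

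Lovász's colorful Helly theorem [4] quickly settles the continuous case: *IIS*s of sizes $s_1,\dots,s_u$ from different clusters satisfy $\sum(s_j-1)\le n$. Its integer version, due to De Loera, La Haye, Oliveros and Roldán-Pensado [8], gives $\sum(s_j-1)\le2^n-1$, which allows exponentially many clusters. Doignon's theorem combined with a count of cells gives $\sum\log s_j=O(n^2)$ (see Section 4). We reduce this to $O(n\log\log n)$.

Bárány and Matoušek [5] showed that the fractional Helly number of the integer lattice is only $n+1$. Holmsen and Patáková [12] explain this through the number of halfspaces that can be satisfied and violated independently. Our problem leads to a similar count, but for pairs of convex sets which may cross between lattice points, so that no hyperplane separates them.

Naszódi [16] and Brazitikos [6] select $O(n)$ constraints from an arbitrarily large family while increasing the volume of the feasible region by a factor $n^{O(n)}$. That loss is too large for our purpose. We show that it drops to $(\log m)^{O(n)}$ when a fixed fraction of the $m$ constraints is kept and $m/n$ is large enough.

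Our approach is to reduce clusters to pairs of conflicting constraints and to apply this *volume filter* to every way of choosing one side of each pair. If there are too many pairs, the two sides of some pair have a large intersection which contains no integer point. The subspace flatness theorem of Reis and Rothvoss [18] then lowers the dimension.

Definitions come first, followed by the binary case, the volume filter, and the general integer case. Two small examples close the article.

## 1. Clusters and Independent Conflicts

A *model* consists of a nonempty domain $D\subseteq\mathbb R^n$ and a finite family of convex subsets of $\mathbb R^n$, called *constraints*. The domain records the integrality requirements. A set of constraints is *feasible* if its members have a common point in $D$. An *IIS* is a minimal infeasible set.

**We assume throughout that each constraint is feasible by itself.** Otherwise, repeating an unsatisfiable constraint would create arbitrarily many clusters. Logarithms written $\log$ have base 2, and $c_1,c_2,\dots$ are absolute constants.

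**DEFINITION.** Join two *IIS*s when they have a constraint in common. A *cluster* is a connected component of the resulting graph.

Let $u$ be the number of clusters. Choose any one *IIS* $C_j$ from cluster $j$, and put $s_j=|C_j|\ge2$.

**LEMMA 1.** *For every $t\in C_1\times\dots\times C_u$ there is a point $x_t\in D$ which, among the constraints in $\bigcup C_j$, violates exactly $t_1,\dots,t_u$.*

*Proof.* Suppose $\bigcup(C_j\setminus\{t_j\})$ contains an *IIS*. That *IIS* cannot meet two of the $C_j$, since they belong to different clusters. It is therefore a proper subset of one $C_j$, which is impossible. So the union is satisfied by a point of $D$. This point violates each $t_j$, because $C_j$ is infeasible. ∎

**DEFINITION.** A *conflict* is a pair $A^0,A^1$ of convex sets with no common point in $D$. Conflicts $(A_j^0,A_j^1)$, $j=1,\dots,m$, are *independent* if for every $t\in\{0,1\}^m$ the set $\bigcap_jA_j^{t_j}$ contains a point of $D$, called a *witness* for $t$.

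**LEMMA 2.** *The sets $C_1,\dots,C_u$ give rise to $\sum_j\lfloor\log s_j\rfloor$ independent conflicts. Conversely, $m$ independent conflicts form a model with exactly $m$ clusters.*

*Proof.* Label the members of $C_j$ by binary strings of length $\lfloor\log s_j\rfloor$, using every string at least once. For each bit position and each $e\in\{0,1\}$, let $A^e$ be the intersection of those members of $C_j$ whose bit in that position is not $e$. Then $A^0\cap A^1$ is the intersection of all members of $C_j$, so the pair is a conflict. The point $x_t$ of Lemma 1 lies in $A^e$ whenever the corresponding bit of $t_j$ is $e$. Hence every pattern has a witness.

For the converse, a set of sides is infeasible exactly when it contains both sides of some conflict. The *IIS*s are thus $m$ disjoint pairs. ∎

**OBSERVATION 3.** *If every constraint is a single linear inequality, then $u\le n$, whatever the domain.*

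*Proof.* Take one inequality $a_j\cdot x\le\beta_j$ from each $C_j$, and suppose $\sum\lambda_ja_j=0$ with $\lambda\ne0$. By Lemma 1, some point $x$ violates exactly those of these inequalities with $\lambda_j>0$, and some point $x'$ violates exactly the others. Then $\sum\lambda_ja_j\cdot(x-x')>0$, a contradiction. ∎

Observation 3 says nothing about the sizes $s_j$, and it fails once two-sided linear constraints are allowed (Section 5.1).

## 2. Continuous and Binary Variables

In this section $D=\{0,1\}^p\times\mathbb R^q$ and $n=p+q$. We fix the binary variables and count how many of the points $x_t$ can share that setting.

### 2.1. Theorems and Discussion

**THEOREM 4 (Lovász).** *If each of $q+1$ finite families of convex sets in $\mathbb R^q$ has empty intersection, then one set can be chosen from each family so that the chosen sets have empty intersection.*

*Proof.* See Bárány [4]. The families need not be distinct. ∎

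**THEOREM 5.** *Let $N$ be the number of integer vectors $k$ with $0\le k_j\le s_j-1$ and $\sum_jk_j\le q$. Over the domain $\{0,1\}^p\times\mathbb R^q$,*
$$\prod_{j=1}^us_j\ \le\ 2^pN\ \le\ 2^p\binom{q+u}{u}.$$

*Proof.* Fix $v\in\{0,1\}^p$. Let $Z$ be the set of tuples $t$ for which the binary part of $x_t$ is *not* $v$. It suffices to show that $|Z|\ge\prod s_j-N$.

Take any $k$ with $0\le k_j\le s_j-1$ and $\sum k_j>q$. Each $C_j$ has empty intersection on $\{v\}\times\mathbb R^q$. Apply Theorem 4 there, using $C_j$ at most $k_j$ times. This gives sets $E_j\subseteq C_j$ with $|E_j|\le k_j$ whose union cannot be satisfied on $\{v\}\times\mathbb R^q$. If $t_j\notin E_j$ for all $j$, then $x_t$ satisfies this union. So $Z$ contains the box $\prod(C_j\setminus E_j)$, whose $j$th side has at least $s_j-k_j$ elements.

Now use the standard compression argument (see Alon [1]). Identify $C_j$ with $\{0,\dots,s_j-1\}$. For $j=1,\dots,u$ in turn, move the points of $Z$ on each line in direction $j$ to the top of that line. This preserves $|Z|$. If $Z$ contained a box before the step, it afterwards contains the same box with its $j$th side moved to the top. The final set therefore contains every $k$ considered above, and there are $\prod s_j-N$ of these.

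The second inequality follows by dropping the upper bounds on the $k_j$. ∎

For $u=1$ this recovers the bound $2^p(q+1)$.

**COROLLARY 6.** *(a) Over $\mathbb R^n$, sizes $s_1,\dots,s_u\ge2$ occur in distinct clusters of some model if and only if $\sum(s_j-1)\le n$. They then occur in a linear program.*

*(b) Over $\{0,1\}^p\times\mathbb R^q$,*
$$\prod_j\frac{s_j}{2-2^{1-s_j}}\le2^n,\qquad\text{and hence}\qquad u\le\frac n{\log(4/3)}.$$

*Proof.* (a) With $p=0$, Theorem 5 says that every $k$ is counted by $N$, including $k_j=s_j-1$. Conversely, give cluster $j$ its own $s_j-1$ variables, and require them to be nonnegative with sum at most $-1$.

(b) We have $N\le\sum_k2^{\,q-\sum k_j}=2^q\prod_j(2-2^{1-s_j})$, where the sum runs over all $k$ with $0\le k_j\le s_j-1$. Each factor in the stated product is at least $4/3$. ∎

### 2.2. Attaining the Bound

**THEOREM 7.** *For every $n$ there are $p+q=n$ and a model over $\{0,1\}^p\times\mathbb R^q$, with polytopes as constraints, which has $n/\log(4/3)-O(\log n)$ clusters. It has the same clusters over $\mathbb Z^p\times\mathbb R^q$ and over $\mathbb Z^n$.*

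*Proof.* Let $u=3q$, and take $u$ hyperplanes in general position in $\mathbb R^q$. The sign patterns of their open cells form a set $\Omega\subseteq\{0,1\}^u$ with
$$|\Omega|=\sum_{i\le q}\binom ui\ \ge\ \frac{(27/4)^q}{u+1}.$$
Choose a point $y_\omega$ in each cell. After scaling, these points can be taken to be integral.

Let $p=\lceil\log(u(u+1)(32/27)^q)\rceil$, so that $2^p|\Omega|\ge u2^u$. For each $v\in\{0,1\}^p$, choose $\sigma_v\in\{0,1\}^u$ independently and uniformly. The expected number of patterns missed by all the translates $\Omega+\sigma_v$ (mod 2) is at most $2^ue^{-u}<1$. Fix a choice which misses none.

Let $A_j^e$ be the convex hull of the points $(v,y_\omega)$ for which the $j$th bit of $\omega+\sigma_v$ is $e$. Every pattern then has an integral witness. Each $v$ is a vertex of the unit cube, so the section of $A_j^e$ over $v$ is the hull of its generators over $v$. The $j$th hyperplane strictly separates the two sections, and the sections over all other integer $v$ are empty. We therefore have $u$ independent conflicts in each of the three domains.

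The number of variables is $p+q=u\log(4/3)+O(\log u)$. Given $n$, take the largest $q$ that fits, pad with unused variables, and apply Lemma 2. ∎

## 3. Volume Filtering

An unbounded integer variable has infinitely many settings, so the count in Theorem 5 is unavailable. We will compare volumes instead.

The filter in this section starts from a *feasible* family of polytopes, and removes most of them without enlarging their intersection too much. It first solves an elastic program, which fits a large Gaussian distribution into the intersection and charges for stretching each polytope. The optimality conditions attach prices to the polytopes, and the prices guide the deletions. We use the filter only to prove existence, and make no claim about its running time.

**The Volume Filtering Algorithm**

DEFINITIONS.

i. $A_1,\dots,A_m$ are polytopes in $\mathbb R^d$, $d\ge1$, whose intersection $Q$ has nonempty interior.

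ii. $k$ is an integer with $2d\le k\le m$.

iii. $G$ is a standard Gaussian vector in $\mathbb R^d$.

iv. For $z$ interior to $Q$, let $g_j(z;x)$ be the maximum of $a\cdot x/(\beta-a\cdot z)$ over the facet inequalities $a\cdot x\le\beta$ of $A_j$. Thus $g_j\ge0$, and $z+x\in A_j$ exactly when $g_j(z;x)\le1$.

STEPS.

1. Over interior points $z$ of $Q$ and invertible matrices $T$, maximize
$$\Phi(z,T)=\ln|\det T|-2d\sum_j\mathbb E\,\big(g_j(z;TG)-1\big)_+ .$$
Change coordinates affinely so that a maximizer is $z=0$, $T=I$.
2. Write the facet inequalities of $A_j$ as $w\cdot x\le1$, $w\in W_j$. Put $g_j=\max_{w\in W_j}w\cdot G$. Let $w_j$ be the maximizing vector, which is almost surely unique, and let $\chi_j$ be the indicator of $g_j>1$. Form the prices
$$M_j=2d\,\mathbb E[\chi_jw_jG^{\mathsf T}],\qquad f_j=2d\,\mathbb E[\chi_jg_jw_j],\qquad\lambda_j=2d\,\mathbb E[\chi_jg_j].$$
3. Set $S_1=\{1,\dots,m\}$. WHILE $|S_1|>k$, delete one index so that $M=\sum_{j\in S_1}M_j$ stays positive definite and $\operatorname{tr}M^{-1}$ is as small as possible.
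4. By Carathéodory's theorem for cones, write
$$\sum_{j\notin S_1}(f_j,\lambda_j)=\sum_{j\in S_2}\alpha_j(f_j,\lambda_j),$$
where $\alpha_j\ge0$, $|S_2|\le d+1$, and $S_2$ is disjoint from $S_1$.

OUTPUT: the set $S=S_1\cup S_2$.

Step 3 is the greedy removal rule of Avron and Boutsidis [3], applied to matrices of arbitrary rank. Sparsifying a decomposition of the identity and then restoring its balance by Carathéodory's theorem follows the approach of Brazitikos [6] to John's ellipsoid. Replacing that ellipsoid by the elastic program is what makes the loss polylogarithmic.

### 3.1. Theorems and Discussion

For a convex body $L=-L$, let $\|\cdot\|_L$ be its norm and $h_L$ its support function.

**THEOREM 8 (Figiel, Tomczak-Jaegermann, Pisier).** *For every convex body $L=-L$ in $\mathbb R^d$ there is a symmetric positive definite matrix $P$ with*
$$\mathbb E\|PG\|_L=1,\qquad(\operatorname{vol}L)^{1/d}\le c_1\log(2d)\,(\det P)^{1/d}.$$

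*Proof.* The $\ell$-position estimate gives $P$ with $\mathbb E\|PG\|_L\cdot\mathbb E\,h_{P^{-1}L}(G)=O(d\log2d)$. Scale $P$, and apply Urysohn's inequality to $P^{-1}L$. See Pisier [17, Chapters 1–3]. ∎

**LEMMA 9.** *The maximum in Step 1 is attained. In the resulting coordinates:*

*(a) each $M_j$ is symmetric positive semidefinite;*

*(b) $\sum M_j=I$, $\sum f_j=0$ and $\sum\lambda_j=d$;*

*(c) $\operatorname{vol}Q\ge1$, and $|w|\le4$ for all $w\in\bigcup W_j$.*

*Proof.* Scale all facet normals $a$ to unit length. Let $\sigma$ be the least slack $\beta-a\cdot z$, and let $r$ be the largest ratio $|T^{\mathsf T}a|/(\beta-a\cdot z)$. All slacks are bounded above on $Q$. The sum in $\Phi$ is at least $r/\sqrt{2\pi}-1$.

The normal with least slack extends to a basis of facet normals, so $|\det T|$ is at most $r^d\sigma$ times a constant depending on the data. Hence
$$\Phi\le\text{const}+\ln\sigma+d\ln r-2dr/\sqrt{2\pi}.$$
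On a superlevel set of $\Phi$, therefore, $r$ and $T$ are bounded, while $\sigma$ and $|\det T|$ are bounded away from zero. Such a set is compact, and the maximum is attained.

(a) The function $\phi(x)=(\max_{w\in W_j}w\cdot x-1)_+$ is convex and Lipschitz. The smooth convex function $x\mapsto\mathbb E\,\phi(x+G)$ has Hessian $\mathbb E[\nabla\phi(G)G^{\mathsf T}]=M_j/(2d)$ at the origin.

(b) We have $g_j(z;TG)=\max_{w\in W_j}w\cdot TG/(1-w\cdot z)$. Almost surely, the $j$th integrand in $\Phi$ is differentiable at $(0,I)$, and its derivative in direction $(\dot z,\dot T)$ is
$$\chi_j\,(w_j\cdot\dot TG+g_j\,w_j\cdot\dot z).$$
The integrand is locally Lipschitz with constant proportional to $|G|$, so we may differentiate under the expectation. Stationarity gives $\sum M_j=I$ and $\sum f_j=0$. Since $\lambda_j=\operatorname{tr}M_j$, also $\sum\lambda_j=d$.

(c) By (b), $\sum_j\Pr(g_j>1)\le\sum_j\mathbb E[\chi_jg_j]=1/2$. Thus $\Pr(G\in Q)\ge1/2$, and $\operatorname{vol}Q\ge(2\pi)^{d/2}/2\ge1$. For $w\in W_j$,
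$$|w|/\sqrt{2\pi}=\mathbb E(w\cdot G)_+\le\mathbb E\,g_j\le3/2.\qquad∎$$

**LEMMA 10.** *Step 3 can be completed, and it ends with $\operatorname{tr}M^{-1}\le2dm/k$.*

*Proof.* Suppose $r>k$ indices remain and $M$ is positive definite. For each remaining $j$, put
$$\ell_j=\operatorname{tr}(M^{-1}M_j),\qquad\kappa_j=\operatorname{tr}(M^{-1}M_jM^{-1})\ge0.$$
Then $\sum(1-\ell_j)=r-d>0$ and $\sum\kappa_j=\operatorname{tr}M^{-1}$. So some $j$ has $\ell_j<1$ and $\kappa_j/(1-\ell_j)\le\operatorname{tr}M^{-1}/(r-d)$.

The eigenvalues of $H=M^{-1/2}M_jM^{-1/2}$ lie in $[0,\ell_j]$. Hence $M-M_j$ is positive definite and $(I-H)^{-1}\preceq I+H/(1-\ell_j)$. It follows that
$$\operatorname{tr}(M-M_j)^{-1}\le\operatorname{tr}M^{-1}+\frac{\kappa_j}{1-\ell_j}\le\frac{r-d+1}{r-d}\operatorname{tr}M^{-1}.$$
Starting from $\operatorname{tr}I=d$, these factors telescope to $d(m-d+1)/(k-d+1)\le2dm/k$. ∎

**THEOREM 11.** *Let $A_1,\dots,A_m$ be polytopes in $\mathbb R^d$ whose intersection $Q$ has nonempty interior, and let $2d\le k\le m$. The output $S$ of the volume filter has $|S|\le k+d+1$ and*
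$$\operatorname{vol}\bigcap_{j\in S}A_j\ \le\ \Big(c_2\,\frac mk\,\log^{3/2}m\Big)^d\operatorname{vol}Q.$$

*Proof.* Ratios of volumes are affinely invariant, so we use the coordinates of Step 1. Put $\alpha_j=1$ for $j\in S_1$. By Step 4 and Lemma 9(b),
$$\sum_{j\in S}\alpha_jf_j=0,\qquad\sum_{j\in S}\alpha_j\lambda_j=d.\tag{1}$$

Let $K=\bigcap_{j\in S}A_j$. The average of $\operatorname{vol}(K\cap(2y-K))$ over $y\in K$ is $2^{-d}\operatorname{vol}K$ (Stein [21]). So $K$ contains a translate $y+L$ of a convex body $L=-L$ with $\operatorname{vol}L\ge2^{-d}\operatorname{vol}K$.

For $j\in S$ we then have $w_j\cdot y+h_L(w_j)\le1$. Multiply by $2d\,\alpha_j\chi_jg_j$, take expectations, and sum over $S$. By (1), the terms involving $y$ cancel. Since $h_L\ge0$ and $\chi_jg_j\ge\chi_j$, we obtain
$$2d\sum_{j\in S_1}\mathbb E[\chi_jh_L(w_j)]\le d.\tag{2}$$

Take $P$ from Theorem 8. The function $\|Px\|_L$ is a supremum of functions $|a\cdot x|$ with $\mathbb E|a\cdot G|\le1$, so its Lipschitz constant is at most $\sqrt{\pi/2}$. Gaussian concentration gives $\Pr(\|PG\|_L>1+\tau)\le e^{-\tau^2/\pi}$ for $\tau\ge0$. Put
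$$\eta=\frac1{32d^2m},\qquad R=1+\sqrt{2\pi\ln(1/\eta)}=O(\sqrt{\log m}).$$
Then $\Pr(\|PG\|_L>R)\le\eta^2$.

Split the expectations in
$$\operatorname{tr}(PM)=2d\sum_{j\in S_1}\mathbb E[\chi_j\,w_j\cdot PG]$$
according to whether $\|PG\|_L\le R$. On that event $w_j\cdot PG\le R\,h_L(w_j)$, so by (2) it contributes at most $Rd$. By Lemma 9(c) and the Cauchy–Schwarz inequality, the complementary event contributes at most
$$8dk\,\eta\,(\operatorname{tr}P^2)^{1/2}\le8dk\,\eta\operatorname{tr}P.$$
Lemma 10 gives $\operatorname{tr}P\le\operatorname{tr}M^{-1}\cdot\operatorname{tr}(PM)\le(2dm/k)\operatorname{tr}(PM)$. The second contribution is therefore at most $\tfrac12\operatorname{tr}(PM)$, and $\operatorname{tr}(PM)\le2Rd$.

By the arithmetic–geometric mean inequality,
$$(\det P)^{1/d}\le\frac{\operatorname{tr}(PM)}d\cdot\frac{\operatorname{tr}M^{-1}}d\le\frac{4Rm}k.$$
Hence $(\operatorname{vol}K)^{1/d}\le8c_1\log(2d)\,Rm/k$. The result follows from $2d\le m$ and $\operatorname{vol}Q\ge1$. ∎

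## 4. General Integer Variables

Now let $D=\mathbb Z^p\times\mathbb R^q$ with $p+q=n$. By Lemma 2, the task is to bound the number $m$ of independent conflicts.

For comparison, the classical tools give the following. Replace each side by the hull of its witnesses. At most $2^p(q+1)\le2^n$ linear inequalities then certify each conflict, and they determine the side on which each witness lies. Counting cells gives $2^m\le(m2^n+1)^n$, so $m=O(n^2)$.

To do better, we show that the two sides of some conflict have an intersection comparable in extent to the set of witnesses.

### 4.1. Theorems and Discussion

The first lemma makes no reference to integrality. For a set $F$, write $2F-F=\{2z-y:y,z\in F\}$.

**LEMMA 12.** *There is a constant $c_3\ge400$ with the following property. Let $d\ge1$, $m\ge4$ and $m\ge c_3\,d\log\log m$. Let $A_j^0,A_j^1$, $j=1,\dots,m$, be possibly empty polytopes in $\mathbb R^d$, and put $F_j=A_j^0\cap A_j^1$. Let $\Omega\subseteq\{0,1\}^m$ have at least $2^{0.95m}$ members, and for each $t\in\Omega$ let $x_t$ be an interior point of $Q_t=\bigcap_jA_j^{t_j}$. Then, for some $j$,*
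$$x_t\in2F_j-F_j\quad\text{for at least }|\Omega|/4\text{ of the }t\in\Omega.$$

*Proof.* For each $t\in\Omega$, apply Theorem 11 to the polytopes $A_j^{t_j}$ with $k=\lfloor m/200\rfloor\ge2d$. This gives a set $S(t)$ of at most $m/100$ indices such that $K_t=\bigcap_{j\in S(t)}A_j^{t_j}$ satisfies
$$\operatorname{vol}K_t\le\Lambda^d\operatorname{vol}Q_t,\qquad\Lambda=400c_2\log^{3/2}m.$$
If $c_3$ is large enough, then $(2\Lambda)^d\le2^{0.05m}$.

Group the patterns $t$ according to the set $S(t)$ and the bits of $t$ on that set. Within a group, $K_t$ is one fixed body $K$. The number of groups is at most
$$\sum_{i\le m/100}\binom mi2^i\le2^{0.1m}.$$

Call a point *shallow* if it lies in fewer than $3m/4$ of the sets $F_j$, and let $X$ be the set of shallow points. If $y\notin F_j$, all patterns $t$ with $y\in Q_t$ have the same $j$th bit. So a shallow point lies in at most $2^{0.75m}$ of the $Q_t$. Summing over one group,
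$$\sum_t\operatorname{vol}(Q_t\cap X)\le2^{0.75m}\operatorname{vol}K.\tag{3}$$

Choose $t$ uniformly from $\Omega$, choose $y$ uniformly from $Q_t$, and put $z=(x_t+y)/2$. Given $t$, each of $y$ and $z$ lies in $Q_t$ and has density at most $2^d/\operatorname{vol}Q_t\le(2\Lambda)^d/\operatorname{vol}K_t$. By (3), each of them is shallow with probability at most
$$\frac{2^{0.1m}\cdot2^{0.05m}\cdot2^{0.75m}}{2^{0.95m}}=2^{-0.05m}\le\frac14.$$

With probability at least $1/2$, neither point is shallow. In that case both lie in $F_j$ for at least $m/2$ indices $j$, and for each of these $x_t=2z-y\in2F_j-F_j$. Averaging over $j$ proves the lemma. ∎

The *covering radius* of a convex body $J\subseteq\mathbb R^p$ is the least $\mu$ with $\mu J+\mathbb Z^p=\mathbb R^p$.

**THEOREM 13 (Reis and Rothvoss).** *If a convex body $J\subseteq\mathbb R^p$ has covering radius 1, then there are $k\ge1$ and a linear map $\Pi:\mathbb R^p\to\mathbb R^k$ with*
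$$\Pi\mathbb Z^p=\mathbb Z^k,\qquad\operatorname{vol}(\Pi J)\le(c_4\log^32p)^k.$$

*Proof.* See [18]. We take $c_4\ge1$. ∎

The following counting consequence is of the kind used in integer programming algorithms such as that of [18].

**LEMMA 14.** *Let $J\subseteq\mathbb R^p$ be nonempty, compact and convex, with no integer point. For some $k\ge1$, the integer points of $2J-J$ are covered by at most $(12c_4\log^32p)^k$ affine subspaces of codimension $k$, each spanned by integer points.*

*Proof.* Enlarge $J$ slightly to a convex body with no integer point. Its covering radius exceeds 1, so dilating it about one of its points gives a body $J'\supseteq J$ with covering radius 1. Take $\Pi$ from Theorem 13, and put $B=\Pi J'$.

Since $B+\mathbb Z^k=\mathbb R^k$, the body $B$ contains a measurable fundamental domain of $\mathbb Z^k$. Its translates by the integer points of $2B-B$ are disjoint, have volume 1, and lie in $3B-B$. That set is contained in a translate of $3(B-B)$. The Rogers–Shephard inequality [19] gives $\operatorname{vol}(B-B)\le4^k\operatorname{vol}B$, so $2B-B$ has at most $12^k\operatorname{vol}B$ integer points. Their preimages under $\Pi$ are the required subspaces. ∎

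**THEOREM 15.** *Consider a model over $\mathbb Z^p\times\mathbb R^q$, $p+q=n\ge1$, whose constraints are convex and individually feasible. If one IIS is chosen from each of its $u$ clusters, their sizes satisfy*
$$u\ \le\ \sum_{j=1}^u\log s_j\ \le\ c_5\,n\log\log4n.$$
*Equivalently, the upper bound says that $\prod_js_j\le(\log4n)^{c_5n}$.*

*Proof.* We have $1\le\log s_j\le2\lfloor\log s_j\rfloor$. By Lemma 2, it suffices to show that $m$ independent conflicts must have $m=O(n\log\log4n)$. This follows if we derive a contradiction from $m\ge4$ and $m\ge c_6\,n\log\log m$, for a sufficiently large constant $c_6\ge c_3$.

Fix a witness $x_t$ for each $t\in\{0,1\}^m$. Different patterns have different witnesses. Put $\Gamma=60c_4\log^32n$. Since $2n\le m$, a large enough $c_6$ ensures that $\Gamma^n\le2^{0.05m}$.

Call $U=V\times\mathbb R^q$ a *flat* if $V\subseteq\mathbb R^p$ is an affine subspace spanned by integer points, and put $\Omega(U)=\{t:x_t\in U\}$. Choose a flat which maximizes
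$$|\Omega(U)|\cdot\Gamma^{\operatorname{codim}U},\tag{4}$$
and write $\Omega=\Omega(U)$. Comparison with the whole space gives $|\Omega|\ge2^m\Gamma^{-n}\ge2^{0.95m}$. In particular $d=\dim U\ge1$. Choose affine coordinates on $U$ in which $D\cap U=\mathbb Z^{p'}\times\mathbb R^q$.

Inside $U$, replace $A_j^e$ by the polytope
$$\operatorname{conv}\{x_t:t\in\Omega,\ t_j=e\}+[-\delta,\delta]^d.$$
For $\delta=0$, each $F_j=A_j^0\cap A_j^1$ misses the closed set $D\cap U$. By compactness this remains true for some $\delta>0$. Each $x_t$ with $t\in\Omega$ is then interior to $Q_t$.

Lemma 12 supplies an index $j$ such that $2F_j-F_j$ contains at least $|\Omega|/4$ of these witnesses. So $F_j$ is nonempty. Since it misses $D$, we have $p'\ge1$, and its projection $J$ onto the first $p'$ coordinates has no integer point.

The integer parts of those witnesses lie in $2J-J$. By Lemma 14, some flat $U'\subset U$, of codimension $k\ge1$ in $U$, has
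$$|\Omega(U')|\ \ge\ \frac{|\Omega|}{4(\Gamma/5)^k}\ >\ |\Omega|\,\Gamma^{-k}.$$
This contradicts the maximality of (4). ∎

By Theorem 7, the largest possible number of clusters over $\mathbb Z^n$ therefore lies between $n/\log(4/3)-O(\log n)$ and $O(n\log\log n)$.

## 5. Examples

### 5.1. Example: Three Clusters in Two Variables

Let $w$ be integer and $y$ continuous. The constraints, of which two are ranges, are:

1: $y-2w\le0$
2: $y-2w\ge1$
3: $0\le y-2w\le1$
4: $2\le y+2w\le3$
5: $y+2w\le2$
6: $y+2w\ge3$

The pairs $\{1,2\}$ and $\{5,6\}$ are plainly conflicts. So is $\{3,4\}$, which implies $1\le4w\le3$. The eight points with $w\in\{0,1\}$ and $y\in\{0,1,2,3\}$ witness all eight patterns, so there are three clusters.

Constraints 3 and 4 cross between two integer values of $w$, which is how the model escapes Observation 3. With $w$ binary, Theorem 5 holds with equality: $2^3=2\cdot4$.

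### 5.2. Example: A Product Larger Than $2^n$

Corollary 6(a) lets continuous clusters share Helly's bound additively. One might expect integer clusters to share Doignon's bound multiplicatively, so that $\prod s_j\le2^n$. This is false even for single linear inequalities. Let $x,y,w$ be integer:

1: $x+y-8w\le2$
2: $x+2y+8w\ge4$
3: $x\ge1$
4: $x-y+8w\le10$
5: $x-2y-8w\ge-4$
6: $y\ge1$
7: $y\le-1$

Constraints 1 and 2 imply $x\le24w$, and constraints 4 and 5 imply $x\le24(1-w)$. So $\{1,\dots,5\}$ is infeasible, as is $\{6,7\}$. Now consider these points:

| $(x,y,w)$ | Violated constraints |
|---|---|
| $(6,-1,0)$ | 1, 6 |
| $(2,1,0)$ | 1, 7 |
| $(1,-1,0)$ | 2, 6 |
| $(1,1,0)$ | 2, 7 |
| $(0,2,0)$ | 3, 7 |

The map $(x,y,w)\mapsto(x,-y,1-w)$ exchanges constraints 1 and 4, 2 and 5, and 6 and 7. It supplies points for the other five pairs. Hence the only *IIS*s are $\{1,\dots,5\}$ and $\{6,7\}$, and $s_1s_2=10>2^3$. Copies on separate variables give a product of $10^{n/3}$ whenever 3 divides $n$.

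## 6. Conclusions and Future Research

Integrality makes individual *IIS*s exponentially large, but for convex, individually feasible constraints it has little effect on the number of clusters. That number is at most $n$ with continuous variables, $n/\log_2(4/3)$ with binary and continuous variables, and $O(n\log\log n)$ with general integer variables. The first bound is exact and the second is sharp to within $O(\log n)$.

We have not determined whether the factor $\log\log n$ is needed, and we conjecture that it is not. It enters twice, through Theorems 11 and 13. Sharper forms of Theorem 13, such as that of Letwin, Reis and Rothvoss [14], improve only our constant, and an example of Kannan and Lovász [13] shows that some logarithmic factor must remain in that theorem. The interpolation method which Luo [15] uses to solve integer programs in singly exponential time may offer another route.

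Two further questions seem worthwhile. Can the factor $\log^{3/2}m$ be removed from Theorem 11? And what is the exact growth rate of $\prod s_j$ for integer programs whose constraints are single linear inequalities?
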